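\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tw}{Tw}
\DeclareMathOperator{\supp}{supp}

\title{On the optimal spherical adversary condition\\ for feedback stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel, Scolamiero and Johansson showed that a control system must produce every constant direction near a sufficiently regular compact set $A\subseteq\R^n$ with $\chi(A)\neq0$, if $A$ can be stabilized in the sense of Filippov by feedback that is continuous off $A$. They also derived this spherical adversary condition from the homology condition. For the same class of feedback, we ask which direction \emph{fields} must be met, for any compact attractor in any manifold. In dimension $n\neq2$, they are exactly the continuous fields with a nonzero index vector, and the resulting optimal condition follows from the homology condition with orientation coefficients. On surfaces the answer is not homotopical. There we classify the smooth fields that must be met by the twists of their own orbits, and show that the homology condition does not imply the optimal condition. As consequences, we determine the attractors in $\R^n$ for which the original spherical condition is necessary, and obtain a necessary and sufficient stabilizability test for smooth systems on surfaces whose heading turns monotonically with one bounded input.
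\end{abstract}

\section{Introduction}
Think of a boat that can take any heading except straight into the wind: $\dot x=u$ with $x\in\R^2$ and $u\in\mathbb S^1\setminus\{E(x)\}$. We wish to stabilize the origin by feedback that is continuous elsewhere. If $E(x)=x/\|x\|$, we may sail straight in. If $E$ is constant, the task is impossible, because a stabilizing field has nonzero degree and so takes every direction. This paper asks which fields $E$ make the task impossible, and more generally, which directions a stabilizable system has to produce.

The first result of this kind is \textbf{\emph{Brockett's condition}} \cite{Bro}: if $\dot x=f(x,u)$ can be stabilized to a point by $C^1$ feedback, then $f$ attains all small vectors. \textbf{\emph{Coron's condition}} \cite{Cor} is a stronger, homological one; see \cite{CJ} for a recent refinement. Both reflect the index theorem in \cite[\S52]{KZ}. Mansouri \cite{Man} extended Coron's condition to submanifolds. For compact sets in manifolds, Kvalheim and Koditschek \cite{KK} replaced Brockett's vectors by small vector fields, called \emph{adversaries}, and Kvalheim \cite{Kob} formulated the \emph{homology condition}. When $\chi(A)\ne0$, the homology condition implies the adversary condition for vector bundles over orientable manifolds, but not for general fiber bundles \cite[Thm.~4, Ex.~4]{Krel}.

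Jongeneel, Scolamiero and Johansson \cite[\S3]{JSJ} restored the implication by keeping only the direction of an adversary. They assume that the state space is open in $\R^n$, that the inclusion of the target $A$ is a cofibration, and that $\chi(A)\ne0$. Then stabilizability, and also the homology condition alone, force every constant direction to occur arbitrarily close to $A$. They point to manifolds and to $\chi(A)=0$ as cases that need a better condition. Two questions arise.

\medskip\noindent\textbf{Question A:} \emph{Which direction fields are met by every system that can stabilize $A$?}

\smallskip\noindent\textbf{Question B:} \emph{Does the homology condition force all of these fields to be met?}

\medskip\noindent\textbf{Contribution.}
We allow any manifold of dimension $n$ and any compact attractor $A$. To a continuous direction field $E$ on a punctured neighbourhood of $A$ we attach an integer vector $\ind(E)$.
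\begin{enumerate}[(1)]
\item The homology condition, with orientation coefficients, forces every $E$ with $\ind(E)\neq0$ to be met (Theorem~\ref{thm:index}). This contains both theorems of \cite{JSJ}.
\item For $n=2$ there are further fields that must be met. We find all smooth ones (Theorem~\ref{thm:extreme}, Corollary~\ref{cor:plane}). The answer to Question~B is negative (Example~\ref{ex:plane}).
\item For $n\neq2$ there are no further fields, and the answer to Question~B is positive (Theorem~\ref{thm:high}).
\item We find the exact hypothesis that should replace $\chi(A)\ne0$ in \cite{JSJ} (Corollary~\ref{cor:const}).
\end{enumerate}
Item (1) is a modest extension of Kvalheim's arguments for orientable manifolds \cite[Ex.~2, Lem.~1]{Krel}. The substance lies in the converse statements. The proof of (2) uses Hopf's chord argument \cite{Hopf}, rotated vector fields in the spirit of Duff \cite{Duff}, and the classical device of minimizing the tangencies of a curve with a foliation. Earlier planar stabilization results, such as \cite{Kaw,DMK}, concern equilibria of control-affine systems. The proof of (3) adapts Gromov's convex integration, and in particular the rotation in small steps from his theorem on directed embeddings \cite[\S2.4.5]{Gro}, \cite{EM}.

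\subsection{Control systems}
Let $X$ be a smooth $n$-manifold without boundary, with a Riemannian metric, and let $A\subseteq X$ be compact and nonempty. A \textbf{\emph{control system}} consists of a topological space $\U$, a continuous surjection $\pi_u:\U\to X$, and a fiber-preserving map $f:\U\to TX$ that is continuous over $X\setminus A$. For $Y\subseteq X$, put $\Sigma_Y:=\{u\in\pi_u^{-1}(Y):f(u)\ne0\}$.

A vector field on a neighbourhood of $A$ is \textbf{\emph{stabilizing}} if it is measurable, locally essentially bounded, continuous off $A$, and makes $A$ locally asymptotically stable in the sense of Filippov. As in \cite{JSJ}, a system is \textbf{\emph{stabilizable}} if $f\circ\sigma$ is stabilizing for some section $\sigma$ of $\pi_u$, defined near $A$ and continuous off $A$.

\subsection{Necessary conditions}
An \textbf{\emph{adversary}} is a continuous nowhere-zero vector field $E$ on $N\setminus A$, for some neighbourhood $N$ of $A$. It need not extend over $A$. A system \textbf{\emph{meets}} $E$ if every neighbourhood of $A$ contains a point $x\notin A$ such that $f(u)\in\R_{>0}E(x)$ for some $u\in\pi_u^{-1}(x)$.

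\medskip\noindent\textbf{(S) The spherical adversary condition} \cite{JSJ}. For $X\subseteq\R^n$ open, the system meets every constant adversary.

\medskip
Call $E$ \textbf{\emph{avoidable}} if some stabilizing field is nowhere a positive multiple of $E$ on a punctured neighbourhood of $A$, and \textbf{\emph{unavoidable}} otherwise.

\medskip\noindent\textbf{(O) The optimal adversary condition.} The system meets every unavoidable adversary.

\medskip
Condition (O) is necessary for stabilizability. No adversary can be added to it, because a vector field is itself a control system with $\U=X$. Question~A asks us to make (O) explicit.

\section{Lyapunov stability}\label{sec:lyap}
By a \textbf{\emph{Lyapunov function}} we mean a continuous $W:B\to[0,\infty)$, with $B$ an open neighbourhood of $A$, such that $W^{-1}(0)=A$ and $W$ is smooth without critical points on $B\setminus A$. We write $\simeq$ for homotopy through nowhere-zero vector fields. Three facts will be used.

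\begin{enumerate}[(L1)]
\item A measurable, locally essentially bounded field $F$, continuous off $A$, is stabilizing if and only if $dW(F)<0$ on $B\setminus A$ for some Lyapunov function $W$.

The ``if'' part is Lyapunov's direct method. The ``only if'' part is the converse theorem \cite[Cor.~13]{MT}. For a compact asymptotically stable set of a Filippov inclusion, it gives a smooth $W\ge0$ on the basin, vanishing exactly on that set, with $dW(v)\le-W$ for all Filippov velocities $v$.

\item If $F$ is continuous on $B\setminus A$ and $dW(F)<0$ there, then some smooth stabilizing field on $X$ has direction as close to that of $F$ as we wish, in the strong topology on $B\setminus A$.

Indeed, approximate $F$ by a smooth $F'$ and take $\sum_j\varepsilon_j\phi_jF'$. Here $(\phi_j)$ is a compactly supported partition of unity on $B\setminus A$, and $\varepsilon_j>0$ decreases fast enough.

\item Any two Lyapunov functions satisfy $\nabla V\simeq\nabla W$ on a punctured neighbourhood of $A$.

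By (L2), this follows from Kvalheim's theorem \cite[Thm.~1]{Kob}: two smooth fields for which $A$ is invariant and asymptotically stable are homotopic, through nowhere-zero fields, on a punctured neighbourhood of $A$.
\end{enumerate}

\section{The optimal adversary condition}
Our only standing hypothesis is that $A$ is an attractor of some vector field. By (L1) and (L2), this amounts to the following.

\begin{assumption}[On the pair $(A,X)$]
The set $A$ has a Lyapunov function $V$.
\end{assumption}

After shrinking its domain and rescaling, $V:B\to[0,1)$ is proper. The gradient flow then identifies $Y_c:=\{0<V<c\}$ with $S\times(0,c)$, where $S$ is a closed $(n-1)$-manifold with components $S_1,\dots,S_k$. The inclusions between the compact manifolds $M_c:=\{V\le c\}$ are homotopy equivalences. Hence $A=\bigcap_cM_c$ has the \v Cech cohomology of $M_c$, and its components correspond to those of $M_c$. As in \cite{KK}, we use the \v Cech--Euler characteristic $\chi(A)=\chi(M_c)$. It equals the singular one when $A\hookrightarrow X$ is a cofibration.

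Let $\Z_w$ be the orientation local system of $X$, pulled back to any space over $X$. Each $S_i$ is co-oriented by $\nabla V$, so it defines a class $[S_i]\in H_{n-1}(Y_c;\Z_w)$.

\medskip\noindent\textbf{(H) The homology condition with orientation coefficients.} For all small $c>0$,
\[
(-\nabla V)_*H_{n-1}(Y_c;\Z_w)\subseteq f_*H_{n-1}(\Sigma_{Y_c};\Z_w)
\quad\text{in }H_{n-1}(TY_c\setminus0;\Z_w).
\]
For orientable $X$, this is the degree $n-1$ part of the homology condition of \cite{Kob,JSJ}, restricted to sublevel sets.

\subsection{The index of an adversary}
Let the adversary $E$ be defined on $Y_c$, choose $0<a<b<c$, and put $P_i:=S_i\times[a,b]$. Choose a continuous field $\widetilde E$ on $P_i$ with finitely many zeros, equal to $E$ on $\{V=a\}$ and to $\nabla V$ on $\{V=b\}$. Let $\ind_i(E)$ be the sum of the indices of its zeros, and let $\ind(E):=(\ind_1(E),\dots,\ind_k(E))$.

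Recall Hopf's theorem for a compact connected manifold with boundary. The total index of a vector field depends only on the homotopy class of its nowhere-zero boundary values, and it vanishes exactly when these have a nowhere-zero extension; see \cite[Part~III]{Ste}. In particular, $\ind(E)$ does not depend on $a$, $b$ or $\widetilde E$.

\begin{lemma}\label{lem:index}
\begin{enumerate}[(i)]
\item $\ind(E)=0$ if and only if $E\simeq\nabla V$ on $Y_c$.
\item If $E$ extends continuously over $A$ without zeros, then $\sum_i\ind_i(E)=\chi(A)$.
\item If $E_*[S_i]=(\nabla V)_*[S_i]$ in $H_{n-1}(TY_c\setminus0;\Z_w)$, then $\ind_i(E)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nowhere-zero field on $S\times I$, with $I$ an interval, is a path of nowhere-zero sections of $TS\oplus\R$. So (i) follows from Hopf's theorem. For (ii), apply the Poincar\'e--Hopf theorem on $M_b$ to the field that equals $E$ on $M_a$ and $\widetilde E$ on each $P_i$.

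For (iii), note that $\ind_i(E)$ is the value of the Thom class on
$\widetilde E_*[P_i,\partial P_i]\in H_n(TY_c,TY_c\setminus0;\Z_w)$.
The boundary of this class is $(\nabla V)_*[S_i]-E_*[S_i]$. The boundary map is injective, since $H_n(TY_c;\Z_w)\cong H_n(S;\Z_w)=0$.
\end{proof}

By (i) and (L3), whether $\ind(E)$ vanishes does not depend on $V$.

\begin{theorem}[Adversaries of nonzero index]\label{thm:index}
A stabilizable system satisfies (H). A system that satisfies (H) meets every adversary $E$ with $\ind(E)\ne0$. In particular, every such adversary is unavoidable.
\end{theorem}
\begin{proof}
Let $f\circ\sigma$ be stabilizing, with $W$ as in (L1). A straight-line homotopy and (L3) give $f\circ\sigma\simeq-\nabla W\simeq-\nabla V$ on $Y_c$ for small $c$. Thus $(-\nabla V)_*=f_*\sigma_*$, and (H) holds.

Now assume (H), and suppose that $E$ is not met. For small $c$, the straight line from $f$ to $-E\circ\pi_u$ avoids zero on $\Sigma_{Y_c}$. By (H), $(-\nabla V)_*[S_i]=f_*z$ for some class $z$. Projecting to $Y_c$ gives $(\pi_u)_*z=[S_i]$. Therefore
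\[
(-\nabla V)_*[S_i]=(-E)_*(\pi_u)_*z=(-E)_*[S_i].
\]
Apply the map $v\mapsto-v$ and Lemma~\ref{lem:index}(iii) to obtain $\ind_i(E)=0$ for every $i$.
\end{proof}

If $X\subseteq\R^n$ is open and $\chi(A)\neq0$, constant adversaries have nonzero index by Lemma~\ref{lem:index}(ii). This recovers the two theorems of \cite{JSJ}. The theorem also has content when $\chi(A)=0$. For a smooth circle $A\subseteq\R^3$ and $p\in A$, the same Poincar\'e--Hopf count shows that $E(x)=x-p$ has index $-1$.

It remains to decide which adversaries of index zero are avoidable.

\subsection{Surfaces}
Let $n=2$. With $t:=-\log V$, each component of $B\setminus A$ becomes a cylinder $(\R/\ell\Z)\times(0,\infty)$ with coordinates $(\theta,t)$. We call $t$ the height, so that $A$ lies at infinite height. Angles are real numbers, measured in these coordinates from $\partial_\theta$ towards $\partial_t$. For a real function $\psi$, put
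\[
Z_\psi:=\cos\psi\,\partial_\theta+\sin\psi\,\partial_t .
\]
By Lemma~\ref{lem:index}(i), $\ind(E)=0$ exactly when, on each cylinder, $E$ is a positive multiple of $Z_\alpha$ for a continuous \emph{real} function $\alpha$. We call $\alpha$ an angle of $E$; it is unique up to $2\pi\Z$.

A field $F$ on a cylinder is \textbf{\emph{attracting}} if, for large $t$, there is a smooth function $w$ with $dw(F)>0$ and $w\to\infty$ uniformly as $t\to\infty$. Taking $W=e^{-w}$ shows that this is the Lyapunov inequality of (L1), on one cylinder.

A \emph{band} is a set $\{T\le t\le T'\}$. A \emph{circle} is a smooth, embedded, noncontractible closed curve, oriented so that one turn increases $\theta$ by $\ell$.

\medskip\noindent\textbf{Chords.}
Let $\gamma:[0,L]\to\R^2$ be a regular embedded arc with a continuous tangent angle $\tau$. The direction of $\gamma(s')-\gamma(s)$ has a unique continuous angle $\Theta(s,s')$ on the triangle $s\le s'$ with $\Theta(s,s)=\tau(s)$. We apply this to lifts of curves on the cylinder.

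\begin{lemma}\label{lem:chord}
\begin{enumerate}[(a)]
\item A circle $C$ has a unique continuous tangent angle $\tau_C:C\to\R$ for which the chord over one turn has angle $0$. It vanishes at the highest and lowest points of $C$.
\item If an arc stays between the horizontal lines through its ends and $\Theta(0,L)\in(j\pi,(j+1)\pi)$, then $\tau(0),\tau(L)\in[j\pi,(j+1)\pi]$.
\item Let an arc have both ends on a horizontal line. Suppose that it lies above the line and $\tau(0)\in(0,\pi)$, or that it lies below the line and $\tau(L)\in(0,\pi)$. Then the angle at the other end is in $[-\pi,0]$ if $\gamma(L)$ is to the right of $\gamma(0)$, and in $[\pi,2\pi]$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
If a connected family of chords points weakly upwards, or weakly downwards, then its angles stay in one interval $[j\pi,(j+1)\pi]$. Applying this to the families $\Theta(0,\cdot)$ and $\Theta(\cdot,L)$ gives (b) and (c).

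For (a), the chord over one turn has a constant angle in $2\pi\Z$, which we normalize to $0$. At a highest point, the chords that start there have angles in $[-\pi,0]$, and those that end there have angles in $[0,\pi]$. So $\tau=0$ at every lift of that point, and $\tau$ is periodic. Lowest points are treated alike.
\end{proof}

\noindent\textbf{Twists.}
Let $\psi$ be smooth. Orbits of $Z_\psi$ carry the tangent angle $\psi$. As $Z_\psi$ has no zeros, their lifts are embedded, and closed orbits are circles up to orientation. We define the \textbf{\emph{twist}} of two kinds of orbit.
\begin{itemize}
\item The twist of a closed orbit $\Gamma$ is the constant $\psi-\tau_\Gamma\in\pi\Z$. It is the value of $\psi$ at the highest and lowest points of $\Gamma$.
\item A \emph{crossing} of a band is an orbit segment in the band with one end on each boundary circle. If $\Theta(0,L)\in(j\pi,(j+1)\pi)$, its twist is $(j+\frac12)\pi$. By Lemma~\ref{lem:chord}(b), this is determined by $\psi$ at either end and by whether the crossing ascends or descends.
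\end{itemize}
For a sequence $\mathbf T=(T_1<T_2<\cdots)$ tending to infinity, let $\Tw_{\mathbf T}(\psi)$ be the set of twists of the closed orbits in $\{t\ge T_1\}$ and of the crossings of the bands $\{T_j\le t\le T_{j+1}\}$.

\begin{theorem}[The two extreme fields decide]\label{thm:extreme}
Let $\psi_-<\psi_+$ be smooth real functions on the cylinder, defined for large $t$. The following are equivalent.
\begin{enumerate}[(i)]
\item $Z_\psi$ is attracting for some continuous $\psi$ with $\psi_-\le\psi\le\psi_+$ for large $t$.
\item $Z_\psi$ is attracting for some smooth $\psi$ with $\psi_-<\psi<\psi_+$ for large $t$.
\item For some sequence $\mathbf T$ and some $\omega\in\frac\pi2+2\pi\Z$,
\[
\Tw_{\mathbf T}(\psi_-)\subseteq(-\infty,\omega]\quad\text{and}\quad
\Tw_{\mathbf T}(\psi_+)\subseteq[\omega,\infty).
\]
\end{enumerate}
\end{theorem}

The difference $\psi_+-\psi_-$ is unrestricted, so the allowed directions need not form a convex cone. To prove the theorem, we first find one trapping circle in each band, and then remove all closed orbits between consecutive circles.

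\medskip\noindent\textbf{Straightening.}
Finitely many disjoint circles in the interior of a band can be made horizontal by an isotopy supported in that interior. The isotopy transports real angles. At each point it does so by an increasing map that commutes with adding $\pi$. Chord angles vary continuously during the isotopy. Hence it respects the angles $\tau_C$, the twists of closed orbits, and the twists of crossings of that band. We refer to this change of coordinates as \emph{straightening}.

\begin{lemma}\label{lem:limit}
Let $\psi$ be smooth and $\psi(x)\in(0,\pi)$. If the forward orbit of $x$ stays in a band and never goes below the height of $x$, it spirals onto a closed orbit of twist $0$ or $\pi$. The same holds for a backward orbit that stays in a band and never goes above the height of $x$.
\end{lemma}
\begin{proof}
By Poincar\'e--Bendixson, the limit set is a closed orbit $\Gamma$, contained in $\{t\ge t(x)\}$. The orbit of $x$ arrives at $x$ from below, so it lies on the lower side of $\Gamma$. Its height therefore has supremum $\max_\Gamma t$, which is not attained. Whenever the forward orbit sets a height record, Lemma~\ref{lem:chord}(b) gives $\psi\in[0,\pi]$. Such points accumulate at a highest point of $\Gamma$. The backward case is symmetric.
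\end{proof}

\begin{lemma}[One circle]\label{lem:circle}
Let $\lambda<\mu$ be smooth near a band. Suppose that, in this band, all closed orbits and crossings of $Z_\lambda$ have negative twist, and all those of $Z_\mu$ have positive twist. Then the interior of the band contains a circle $C$ with $\lambda<\tau_C<\mu$.
\end{lemma}
\begin{proof}
We prove the following claim, which uses no hypothesis on the twists of $\mu$ and allows $\mu\equiv+\infty$:
\begin{center}
\emph{if some circle in the open band has $\tau_C<\mu$, then some such circle has $\lambda<\tau_C<\mu$.}
\end{center}
This suffices. Reflection in a horizontal circle negates angles and twists. So the reflected claim, with one bound infinite, gives a circle with $\tau_C<\mu$. The claim itself then finishes the proof.

Call $C$ generic if $\lambda-\tau_C$ has no critical value in $\pi\Z$. Generic circles are dense by transversality, and each has finitely many tangencies with $Z_\lambda$. Among the generic circles with $\tau_C<\mu$, choose one with the fewest tangencies. Straighten it, so that $\tau_C=0$. We show that $\lambda<0$ on $C$.

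Suppose not. Then $\max_C\lambda\in(m\pi,(m+1)\pi)$ with $m\ge0$. Replacing $\lambda$ by $\lambda-m\pi$ preserves the hypotheses and the tangencies, so we may assume $m=0$. Let $J$ be a component of $\{x\in C:\lambda(x)>0\}$. The flow crosses $J$ upwards.

\emph{Step 1: an orbit that bypasses $J$.}
Let $J^+$ be the set of $x\in J$ whose forward orbit gets strictly below $C$ before reaching the boundary of the band. Let $J^-$ be the set of those whose backward orbit gets strictly above $C$ before reaching the boundary. Both sets are open.

They cover $J$. Indeed, let $x\in J$ lie in neither. If one half-orbit never reaches the boundary, Lemma~\ref{lem:limit} gives a closed orbit of nonnegative twist. Otherwise $x$ lies on a crossing. All chords from its part before $x$ to its part after $x$ point weakly upwards, so its twist is $\pi/2$. Both cases are excluded.

If $J=C$, then $J^\pm$ are empty, which is now impossible. So $J$ is an arc $(p,q)$, with $\lambda(p)=\lambda(q)=0$ and $\partial_\theta\lambda(p)>0>\partial_\theta\lambda(q)$. The orbit through $p$ touches $C$ from above, and the orbit through $q$ touches it from below. Thus $J^-$ contains the points near $p$, and $J^+$ contains those near $q$. As $J$ is connected, $J^+\cap J^-$ is a nonempty open set.

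For $x\in J^+\cap J^-$, let $x_-$ and $x_+$ be the previous and next intersections of its orbit with $C$. Only finitely many $x$ have a tangency at $x_-$ or $x_+$, and we choose $x$ so that both are transverse. Let $\gamma$ be the orbit segment from $x_-$ to $x_+$.

Lift to the plane, and identify points of the lift of $C$ with their $\theta$-coordinates. Since $\lambda<\pi$ on $C$, Lemma~\ref{lem:chord}(c) gives
\[
x_-<x<x_+,\qquad\lambda(x_\pm)\in(-\pi,0).
\]
The arch from $x$ to $x_+$ is disjoint from its translate by $\ell$, so $x_+<x+\ell$. Likewise $x_->x-\ell$. Hence $x_+$ and $x_-+\ell$ both lie in $(q,p+\ell)$. At a highest point of $\gamma$, Lemma~\ref{lem:chord}(b), applied to the two halves of the arch, gives $\lambda=0$. Therefore $x_+\neq x_-+\ell$, since otherwise $\gamma$ would be a closed orbit of twist $0$.

\emph{Step 2: surgery.}
Take a small $\varepsilon\neq0$ with the sign of $x_-+\ell-x_+$. Replace $\gamma$ by the corresponding orbit segment of $Z_{\lambda+\varepsilon}$ through $x$. By transversality, the configuration of Step~1 persists. Close this segment by the horizontal segment from $x_+$ to $x_-+\ell$. Give the horizontal segment the angle $0$ if $\varepsilon>0$, and $-\pi$ if $\varepsilon<0$.

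On the cylinder, the result is a simple noncontractible closed curve. Its angle jumps by less than $\pi$ at each of its two corners. Round the corners so that the angle moves monotonically between its two values, and call the resulting circle $C'$. The angle just described vanishes at a highest point, so it is $\tau_{C'}$.

Along the orbit segment and the rounded corners, $\tau_{C'}-\lambda$ lies in $(0,\pi)$ if $\varepsilon>0$, and in $(-\pi,0)$ if $\varepsilon<0$. So all tangencies of $C'$ lie on its horizontal part. This part is an arc of $C$ that contains neither $p$ nor $q$. Finally, $\tau_{C'}<\mu$, because $\lambda+\varepsilon<\mu$ in the band and $0<\mu$ on $C$. This contradicts the choice of $C$.
\end{proof}

Say that $\psi$ is \emph{positive on} a circle $C$ if $\tau_C<\psi<\tau_C+\pi$ along $C$. Then $Z_\psi$ crosses $C$ upwards, so no closed orbit meets $C$. Say that $\psi$ \emph{joins} two disjoint circles if it is smooth near the closed annulus between them, is positive on both, and $Z_\psi$ has no closed orbit in that annulus.

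Joins can be concatenated. Suppose that $\psi$ joins $C$ to $C'$ and $\psi'$ joins $C'$ to $C''$, in ascending order. Both are positive on all circles of a foliation of a thin collar of $C'$. Pass from $\psi$ to $\psi'$ by convex combinations inside this collar. No closed orbit of the resulting field meets the collar, so the new function joins $C$ to $C''$. This operation preserves the bounds $\psi_-\le\psi\le\psi_+$.

\begin{lemma}[Between two circles]\label{lem:sweep}
Let $\psi_-<\psi_+$ be smooth. Let $C$ and $C'$ be disjoint circles whose tangent angles satisfy
\begin{equation}\label{eq:adm}
\psi_--\pi<\tau<\psi_+ .
\end{equation}
Suppose that, in the closed annulus between them, all closed orbits of $Z_{\psi_-}$ have twist $\le0$ and all closed orbits of $Z_{\psi_+}$ have twist $\ge\pi$. Then some $\psi$ with $\psi_-\le\psi\le\psi_+$ joins $C$ and $C'$.
\end{lemma}
\begin{proof}
Straighten both circles, with $C$ the lower one. On thin horizontal collars of $C$ and $C'$ we have $\psi_-<\pi$ and $\psi_+>0$. Choose a smooth $\kappa$ there with $\max(\psi_-,0)<\kappa<\min(\psi_+,\pi)$. Replace $\psi_\pm$ by $(1-\eta)\psi_\pm+\eta\kappa$. Here $0\le\eta<1$ is supported in the collars, and is so close to $1$ on $C\cup C'$ that both new functions are positive on $C$ and $C'$.

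The new functions lie between the old ones, and still satisfy $\psi_-<\psi_+$. The hypothesis on closed orbits also survives. Indeed, $\psi_-<\pi$ still holds on the collars. A closed orbit in the annulus with twist $\ge\pi$ would have its highest and lowest points outside the collars. It would miss the collars altogether, and be an orbit of the old field. The same reasoning applies to $\psi_+$.

Put $\psi_j:=\psi_-+\frac jm(\psi_+-\psi_-)$ for $0\le j\le m$, with $m$ so large that $0<\psi_{j+1}-\psi_j<\pi$ on the annulus. Every $\psi_j$ is positive on $C$ and $C'$. We construct circles $D_r$ and indices $j_r$ such that $\psi_{j_r}$ is positive on $D_r$, starting from $D_0=C$ and $j_0=0$.

If $\psi_{j_r}$ joins $D_r$ to $C'$, stop. Otherwise, an orbit that starts on $D_r$ is trapped below a closed orbit. By Lemma~\ref{lem:limit}, applied after straightening $D_r$, it spirals onto a closed orbit $\Gamma_r$ of twist $0$ or $\pi$. There is no closed orbit strictly between $D_r$ and $\Gamma_r$.
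\begin{itemize}
\item If the twist is $0$, the hypothesis gives $j_r<m$. Put $j_{r+1}:=j_r+1$.
\item If the twist is $\pi$, the hypothesis gives $j_r>0$. Put $j_{r+1}:=j_r-1$.
\end{itemize}
In both cases $\psi_{j_{r+1}}$ is positive on $\Gamma_r$.

There are circles just below $\Gamma_r$, arbitrarily $C^1$-close to it, on which $\psi_{j_r}$ is positive. To see this, straighten $\Gamma_r$ and write the nearby orbits as graphs $t=g(\theta,y)$ with $g(0,y)=y$. Take the curve $t=g(\theta,y(\theta))$, $0\le\theta\le\ell$, with $y$ affine and $y(0)=g(\ell,y(\ell))$, and round its corner. The return map has no fixed point just below $\Gamma_r$, so $y'\ne0$ and the circle is transverse. The spiralling orbit crosses it upwards. Since $\psi_{j_r}-\tau$ is close to $0$ or $\pi$ on it, this difference lies in $(0,\pi)$.

Let $D_{r+1}$ be such a circle, very close to $\Gamma_r$. Then $\psi_{j_r}$ joins $D_r$ to $D_{r+1}$. Also, $\psi_{j_{r+1}}$ is positive on $D_{r+1}$, and on the circles of a collar of $\Gamma_r$ that contains $D_{r+1}$. So $\Gamma_{r+1}$, if it exists, lies strictly above $\Gamma_r$.

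Suppose that the process never stops. Then two adjacent indices $j$ and $j+1$ each occur infinitely often. Let $\Omega$ be the increasing union of the open lower sides of the $\Gamma_r$. It is invariant under the local flows of both $Z_{\psi_j}$ and $Z_{\psi_{j+1}}$. Hence so is its boundary, which is a nonempty subset of the annulus. The two fields are linearly independent there, so $\partial\Omega$ has interior points. This is impossible for the boundary of an open set. Thus the process stops, and concatenation proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Let $w$ show that $Z_\psi$ is attracting, and restrict it to a closed half-cylinder. Each sufficiently high level set of $w$ is a single circle, since a contractible component, or two noncontractible ones, would enclose a critical point. The field crosses these circles upwards. By continuity, $\psi-\tau_C$ lies in one fixed interval $(2\pi j,2\pi j+\pi)$ on all of them. Subtract $2\pi j$ from $\psi$ and $\psi_\pm$. Then all these circles satisfy \eqref{eq:adm}. Choose $\mathbf T$ so that they cover $\{t\ge T_1\}$ and each open band contains one of them. We verify (iii) with $\omega=\pi/2$.

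Let $\Gamma$ be a closed orbit of $Z_{\psi_\pm}$ in $\{t\ge T_1\}$, and straighten it. Let $C$ be the level circle through a maximum point of $w|_\Gamma$. That point is a lowest point of $C$, so $\tau_C=\tau_\Gamma$ there. By \eqref{eq:adm}, the twist is less than $\pi$ for $\psi_-$, and positive for $\psi_+$. As it lies in $\pi\Z$, the required bound follows.

Next take a crossing of twist $(j+\frac12)\pi$, and straighten a level circle $C$ inside its band. Apply Lemma~\ref{lem:chord}(b) to the crossing, and to its initial part up to the first meeting with $C$. Both arcs ascend or both descend, and they have the same initial angle. So the angle at the meeting point lies in $[j\pi,(j+1)\pi]$. By \eqref{eq:adm}, $j\le0$ for $\psi_-$ and $j\ge0$ for $\psi_+$.

\emph{(iii) implies (ii).} Shift the angles so that $\omega=\pi/2$. Lemma~\ref{lem:circle}, with $\lambda=\psi_--\pi$ and $\mu=\psi_+$, gives a circle $C_j$ satisfying \eqref{eq:adm} in the interior of the $j$th band. Join consecutive circles by Lemma~\ref{lem:sweep}, and concatenate. We obtain a smooth $\psi$ above $C_1$, with $\psi_-\le\psi\le\psi_+$, that is positive on every $C_j$ and whose field has no closed orbit.

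By Poincar\'e--Bendixson, every orbit in this region enters through $C_1$ and crosses all the $C_j$. So the flow identifies the region with $C_1\times[0,\infty)$. The flow time $w$ satisfies $dw(Z_\psi)=1$ and tends to infinity with $t$. The inequality $dw(Z_\psi)>0$ is open, so we may perturb $\psi$ to lie strictly between $\psi_-$ and $\psi_+$.
\end{proof}

\begin{corollary}[Smooth adversaries on surfaces]\label{cor:plane}
Let $n=2$. A smooth adversary $E$ is avoidable if and only if $\ind(E)=0$ and, on each cylinder, there are an angle $\alpha$ of $E$ and a sequence $\mathbf T$ with
\[
\Tw_{\mathbf T}(\alpha)\subseteq[\pi/2,\,5\pi/2].
\]
In that case, $E$ is avoided by a stabilizing field that is smooth on $X$.
\end{corollary}
\begin{proof}
The condition $\ind(E)=0$ is necessary by Theorem~\ref{thm:index}. If it holds, a nowhere-zero field avoids $E$ exactly when it has an angle $\psi$ with $\alpha-2\pi<\psi<\alpha$. Apply Theorem~\ref{thm:extreme} to $\psi_-=\alpha-2\pi$ and $\psi_+=\alpha$, and use (L1) and (L2).
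\end{proof}

\begin{example}[(H) does not imply (O) in the plane]\label{ex:plane}
Let $X=\mathbb C$, $A=\{0\}$, $V=|x|$ and $\ell=2\pi$. For $a>0$, consider
\[
E_a(re^{i\theta}):=e^{i(\theta+a\sin\theta)} .
\]
It has the angle $\alpha=3\pi/2+a\sin\theta$, so $\ind(E_a)=0$. We claim that $E_a$ is unavoidable exactly when $a\ge2\pi$.

If $a\ge2\pi$, the rays on which $a\sin\theta=\pm2\pi$ are orbits. They cross every band, with twists $7\pi/2$ and $-\pi/2$, so Corollary~\ref{cor:plane} applies. If $a<2\pi$, put $\beta:=\frac a2\sin\theta$. The field $Z_{\pi/2+\beta}$ avoids $E_a$. Along it, $w=t+K\cos\theta$ has derivative $\cos\beta+K\sin\theta\sin\beta$, which is positive for large $K$.

Now take the circle bundle $\U=\mathbb C\times(\R/2\pi\Z)$ and the continuous system
\[
f(x,u):=-|x|\,e^{3i\sin u}E_{2\pi}(x),\qquad f(0,u):=0 .
\]
Since $f(\cdot,0)\simeq-\nabla V$, the homology condition holds in every degree, and so does (S). But $3<\pi$, so the system does not meet $E_{2\pi}$. It violates (O), and is not stabilizable. \hfill$\circ$
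\end{example}

\subsection{Other dimensions}
A ray can disconnect an open half-plane, but it cannot disconnect an open half-space of higher dimension. This is why twists play no role when $n\geq3$.

\begin{theorem}[All adversaries when $n\ne2$]\label{thm:high}
Let $n\ne2$. An adversary $E$ is avoidable if and only if $\ind(E)=0$. In that case, it is avoided by a stabilizing field that is smooth on $X$. Consequently, (H) implies (O).
\end{theorem}

Let $E$ be defined on $Y:=Y_c$. A pair $(\xi,F)$, consisting of a continuous $1$-form and a continuous vector field on $Y$, is \emph{$E$-good} if $\xi(F)<0$ and $F\notin\R_{>0}E$ everywhere. We need a good pair whose form is the differential of a Lyapunov function.

\begin{lemma}[Corrugation]\label{lem:corr}
Let $n\ge3$ and let $(\xi,F)$ be $E$-good. Let $y$ be smooth on an open set $O\subseteq Y$ on which $\xi$ and $dy$ are linearly independent. For all $a\in C_c(O)$ and $\varepsilon>0$, there are $h\in C_c^\infty(O)$ and a field $F'$, equal to $F$ outside $O$, such that $(\xi+a\,dy+dh,F')$ is $E$-good, $|h|<\varepsilon$, and $\|dh|_{\ker dy}\|<\varepsilon$.
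\end{lemma}
\begin{proof}
Consider the open set
\[
\mathcal R:=\{(r,v)\in\R\times TO:\ (\xi+r\,dy)(v)<0,\ v\notin\R_{>0}E\}.
\]
For fixed $x$ and $r$, the allowed vectors $v$ form an open half-space minus at most one ray. This set is nonempty and connected, because $n\ge3$. Hence each fiber $\mathcal R_x$ is path connected and projects onto $\R$.

So $\mathcal R_x$ contains a path from $(0,F(x))$ along which $r$ takes values above $\max|a|$ and below $-\max|a|$. By openness, it extends to a continuous family of such paths $\Gamma_i(x',s)$, starting at $(0,F(x'))$, for $x'$ in a neighbourhood $O_i$ of $x$. Choose finitely many such families, and cutoffs $\rho_i\in C_c(O_i;[0,1])$ with $\max_i\rho_i=1$ on $\supp a$. Run through the paths $s\mapsto\Gamma_i(x,\rho_i(x)s)$, each out and back, one after another.

This gives a continuous family of loops $(r(x,s),v(x,s))\in\mathcal R_x$, $s\in[0,1]$, based at $(0,F(x))$. The loops are constant for $x$ outside a compact set $K\subseteq O$. For every $x$, the function $r(x,\cdot)$ takes the value $a(x)$. Let $K'\subseteq O$ be a compact neighbourhood of $K$. By compactness, there is $\delta>0$ such that
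\begin{equation}\label{eq:margin}
(\xi+r(x,s)\,dy+\zeta)(v(x,s))<0
\quad\text{for }x\in K',\ s\in[0,1],\ \|\zeta\|\le4\delta\|dy\| .
\end{equation}

We may reparametrize the loops so that $|\int_0^1r(x,s)\,ds-a(x)|<\delta$. Indeed, near any given $x$, some positive continuous probability density on $[0,1]$ gives $r$ a mean within $\delta$ of $a$. Combine these densities by a partition of unity, and reparametrize by the inverse distribution functions. This does not affect \eqref{eq:margin}.

Extend the loops periodically in $s$. Approximate $r-a$ within $\delta$ by a smooth periodic function supported over $K'$, and subtract its mean in $s$. The result $b$ has mean zero and satisfies $|b-(r-a)|<3\delta$. Put
\[
h(x):=\frac1\Lambda\int_0^{\Lambda y(x)}b(x,s)\,ds,\qquad F'(x):=v(x,\Lambda y(x)).
\]
The primitive of $b$ in $s$ is periodic. Hence $h$ and $dh-b(x,\Lambda y)\,dy$ tend to zero uniformly as $\Lambda\to\infty$. For large $\Lambda$, \eqref{eq:margin} gives the claim.
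\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By Theorem~\ref{thm:index}, it suffices to avoid an adversary with $\ind(E)=0$. If $n=1$, then $E$ is a positive multiple of $\nabla V$, and we apply (L2) to $-\nabla V$. Let $n\ge3$, and normalize $E$ to unit length.

Lemma~\ref{lem:index}(i) gives a homotopy $H(x,s)$ of unit fields on $Y$ from $E_0:=\nabla V/\|\nabla V\|$ to $E$. Take a partition of unity $(\phi_j)_{j\ge1}$ with compact supports, subordinate to a locally finite open cover $(O_j)$ of $Y$. Put
\[
E_j(x):=H\bigl(x,\phi_1(x)+\dots+\phi_j(x)\bigr).
\]
By splitting each $\phi_j$ into finitely many equal parts, we may assume $\|E_j-E_{j-1}\|<1$.

We construct $E_j$-good pairs $(dw_j,F_j)$ with $w_j$ smooth, starting from $w_0=\log V$ and $F_0=-\nabla V$. Step $j$ will change nothing outside $O_j$, and will satisfy $|w_j-w_{j-1}|<2^{-j}$. Define
\[
Qv:=v+\langle v,E_j\rangle(E_{j-1}-E_j),\qquad G:=\nabla w_{j-1}.
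\]
Then $QE_j=E_{j-1}$, and $\langle Qv,v\rangle>0$ for $v\neq0$. Also, $Q$ is the identity outside $\supp\phi_j$. Put
\[
\xi:=\frac{\|G\|^2}{\langle QG,G\rangle}\;dw_{j-1}\circ Q .
\]
The pair $(\xi,Q^{-1}F_{j-1})$ is $E_j$-good, and $\xi(G)=dw_{j-1}(G)>0$.

The form $dw_{j-1}-\xi$ annihilates $G$ and has compact support in $O_j$. Using flow boxes for $G$ and a partition of unity, write it as a finite sum $\sum_ia_i\,dy_i$. Here $y_i$ is a coordinate on a flow box in $O_j$ with $dy_i(G)=0$, and $a_i$ is continuous with compact support in that box.

Apply Lemma~\ref{lem:corr} to these terms in turn. Since $G\in\ker dy_i$, we can make $dh_i(G)$ so small that the current form stays positive on $G$. It is then linearly independent of $dy_{i+1}$, as the next application requires. The final form is
\[
\xi+\sum_i(a_i\,dy_i+dh_i)=d\Bigl(w_{j-1}+\sum_ih_i\Bigr).
\]
With the $h_i$ small enough, $w_j:=w_{j-1}+\sum_ih_i$ completes step $j$.

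The construction is locally finite. So it yields an $E$-good pair $(dw,F)$ with $w$ smooth and $|w-\log V|\le1$. Then $W:=e^w$, extended by zero on $A$, is a Lyapunov function with $dW(F)<0$. Apply (L2).
\end{proof}

\subsection{Constant adversaries}
We return to the setting of \cite{JSJ}.

\begin{corollary}[The exact range of (S)]\label{cor:const}
Let $X\subseteq\R^n$ be open. The following are equivalent.
\begin{enumerate}[(i)]
\item Every stabilizable system satisfies (S).
\item Every system that satisfies (H) satisfies (S).
\item For some component $A'$ of $A$, either $\chi(A')\ne0$, or some bounded component of $\R^n\setminus A'$ has nonzero Euler characteristic.
\end{enumerate}
If (iii) fails, each constant direction is avoided by some smooth stabilizing field.
\end{corollary}
\begin{proof}
We show that a constant adversary $E$ has nonzero index exactly when (iii) holds. We may treat one component at a time, so let $A$ be connected. If $n=1$, then $\chi(A)=1$ and Lemma~\ref{lem:index}(ii) applies.

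Let $n\geq2$. By the Jordan--Brouwer theorem, the components $\Omega_i$ of $\R^n\setminus\operatorname{int}M_b$ have the boundaries $S_i\times\{b\}$. Exactly one of them is unbounded. They are deformation retracts of the components of $\R^n\setminus A$.

If $\Omega_i$ is bounded, extend $\widetilde E$ over it with finitely many zeros. The extension points into $\Omega_i$ along $\partial\Omega_i$, so its total index there is $(-1)^n\chi(\Omega_i)$. It is constant on the boundary of $P_i\cup\Omega_i$, so its total index on that union is zero. Thus $\ind_i(E)=(-1)^{n+1}\chi(\Omega_i)$. Together with $\sum_i\ind_i(E)=\chi(A)$, this proves the assertion about the index.

Now Theorem~\ref{thm:index} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). If (iii) fails, then $\ind(E)=0$. This forces $n\neq2$, because the normal of a plane Jordan curve has nonzero degree. Theorem~\ref{thm:high} then gives the last statement, and shows that (i) fails.
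\end{proof}

The criterion depends on the embedding. For $A\cong\mathbb S^1\times\mathbb S^2$ in $\R^4$, condition (S) is necessary if $A$ bounds $\mathbb D^2\times\mathbb S^2$, in agreement with \cite{Man}. It is not necessary if $A$ bounds $\mathbb S^1\times\mathbb D^3$.

\section{Discussion and conclusion}
\begin{enumerate}[(a)]
\item (On sufficiency): Let $X$ be a surface and $\U=X\times[0,1]$. Suppose that $f$ is Borel and locally bounded, and that over $X\setminus A$ it is smooth, with $f$ and $\partial_uf$ linearly independent. Every closed loop is homotopic to $f(\cdot,0)$, so stabilizability requires $\ind(-f(\cdot,0))=0$. In that case, $f$ has a smooth real angle on each cylinder, strictly monotone in $u$. Let $\psi_-<\psi_+$ be its values at the two extreme inputs. Feedbacks correspond to functions between $\psi_-$ and $\psi_+$. So, by (L1), the system is stabilizable \emph{if and only if} Theorem~\ref{thm:extreme}(iii) holds on each cylinder. The test involves only two open-loop flows.

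\item (On orientability): Constant integer coefficients do not suffice in Theorem~\ref{thm:index}. Take $X=\R P^2\times\R$, $A=\R P^2\times\{0\}$, $V=z^2$, $\U=X$ and $f=\partial_z$. Then $H_j(Y_c;\Z)=0$ for $j\ge2$. For $j\le1$, the projection $TY_c\setminus0\to Y_c$ is an isomorphism on $H_j$, so all nowhere-zero fields induce the same map. Thus the inclusion in (H) holds in every degree with coefficients in $\Z$. Yet the system does not meet $-\partial_z$, whose indices sum to $\chi(A)=1$.

\item (On discontinuities outside $A$): Condition (H) remains necessary if $\sigma$ may also be discontinuous on a closed, totally disconnected set $D$, with $f\circ\sigma$ still measurable and locally essentially bounded. The converse theorem in (L1) gives $f\circ\sigma\simeq-\nabla V$ on $Y_c\setminus D$, so it suffices to represent $[S_i]$ there. Split $D\cap P_i$ into disjoint compact sets $D_0$ and $D_1$ that miss $\{V=b\}$ and $\{V=a\}$, respectively. Take a smooth function on $P_i$ equal to $0$ on $D_0\cup\{V=a\}$ and to $1$ on $D_1\cup\{V=b\}$. An intermediate regular level is the required cycle.

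For $n\ge2$, one line of discontinuities already defeats (S). Consider $F(x',x_n)=-(x'/\|x'\|,x_n)$ on $\R^n$, with $x'/\|x'\|$ read as a fixed unit vector when $x'=0$. All its Filippov velocities satisfy $\langle x,v\rangle=-\|x'\|-x_n^2$, so the origin is asymptotically stable. But $F$ never points along the $x_n$-axis.

\item (On what remains open): On surfaces, we classified only smooth adversaries. A continuous adversary of nonzero index is covered by Theorem~\ref{thm:index}. One of index zero may have non-unique orbits, and we have not proved Corollary~\ref{cor:plane} for it.
\end{enumerate}

In summary, when $n\ne2$, no direction field gives a test that improves on (H). On surfaces some do, and the smooth ones are recognized by the twists of their orbits.

\end{document}
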